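# Instance-Optimal Symmetric Consensus with Interference and Power Control on Arbitrary Node Placements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under interference, the fastest topology for average consensus depends on where the nodes are, and the fastest schedule also depends on what they have measured. We show that one explicit randomized gossip algorithm, whose links do not depend on the measurements, competes with all such designs at once. We work in the physical interference model in $\mathbb R^d$, with path-loss exponent greater than $d$, centralized scheduling and unrestricted power control. The competitors are all sequences of single-hop, memoryless updates by symmetric, positive semidefinite stochastic matrices. They may broadcast, vary in time and know the measurements in advance. For every placement and every initial vector, if a competitor reaches relative error $\eta$ in $T$ slots, our algorithm reaches root-mean-square relative error $\eta+\epsilon$ in $C_\epsilon T$ slots. The constant is independent of the number of nodes and their positions. For worst-case measurements, we determine the optimal convergence time of every placement up to a constant factor. When the node density is doubling, the rule is simply to link two nodes with probability of order $N^{-2}$, where $N$ is the number of nodes within the link's range.

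## I. Introduction

### A. Motivation

An average consensus algorithm repeatedly replaces the value at each node by a weighted mean of the values it can hear. On a prescribed graph, the best symmetric weights and the best gossip probabilities can be found by semidefinite programming [2], [3]. A wireless network has no prescribed graph. Any two nodes can communicate, at the price of silencing others.

Vanka, Haenggi and Gupta [1] quantified this price by multiplying the mixing time of a topology by the number of slots needed to form it. For uniformly random nodes with a common range $r$, they obtained a convergence speed proportional to $r^{2-d}$. They found the same dependence on dimension for one family of long-range overlays. This leaves the design problem itself: given the node positions, which links should be used, and how fast can consensus be?

Later work treats parts of this problem. Nokleby et al. [4] study the time, energy and bandwidth used by wireless consensus in random networks. Mixing matrices are designed for a slot budget in [5], [6], with collisions described by a given graph. In the physical model with power control, a *given* set of links can be scheduled within a factor $O(\log n)$ of the optimum [7], or within $O(\log^*\Delta)$, where $\Delta$ is the ratio of the extreme link lengths [8]. Without interference, links have also been chosen according to the current values [9], and lower bounds are known for smooth nonlinear updates on a line [10].

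To our knowledge, no earlier rule is known to be within a constant factor of the best design on every placement, even for worst-case measurements. For a particular measurement vector, such a guarantee may seem too much to ask. A scheduler that knows the data can spend all its slots on the places and ranges that matter for that vector. We show that, with power control, all places and all ranges can be served at a constant rate simultaneously, and that this is enough.

### B. Main Contributions

We consider arbitrary placements of $n$ nodes in $\mathbb R^d$ under the physical model, with path-loss exponent $\alpha>d$ and decoding threshold $\beta>0$. Powers and schedules are chosen centrally. An *averaging protocol* is any sequence of single-hop updates by symmetric, positive semidefinite stochastic matrices. This includes pairwise gossip and lazy symmetric broadcast iterations. It excludes relaying, extra memory and asymmetric weights. Our constants depend only on $d,\alpha,\beta$ unless stated otherwise.

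- **Every initial vector.** For each $\epsilon\in(0,1)$, one data-independent gossip algorithm matches the relative error of every $T$-slot averaging protocol, up to an additive $\epsilon$ in root mean square. It takes $O(\epsilon^{-6}T)$ slots if $T$ is known and $O(\epsilon^{-12}T)$ otherwise (Theorem 16).
- **Worst-case initial vectors.** The optimal time for averaging protocols to halve the error is, up to a constant factor, the inverse of the largest spectral gap among $O(\log n)$ explicit weighted graphs. Gossip on the best of them converges exponentially at this rate (Theorem 17).
- **A closed-form topology.** If doubling the radius of a ball multiplies its population by at most a constant, the time-invariant rule $N^{-2}$ has both properties. The constants then also depend on the doubling constant (Corollary 18). On a lattice, the optimal speed is proportional to the *sum* of the factors $r^{2-d}$ over all dyadic ranges (Corollary 19).

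The main step is Proposition 14. A vector that our topology averages slowly is close to one that *no* feasible slot can change quickly.

Several ingredients come from elsewhere. Links drawn by rank or from a doubling measure appear, with exponent one, in small-world routing [11], [12]. Our exponent-two energy and its description by a graph of cubes are finite versions of those of Bourdon and Pajot [13]. Proposition 11 is an analogue of Gao's bound for sequential projections [14]. Proposition 13 combines the idea of the Courant–Lebesgue lemma with a randomly shifted grid, as in [15]. Powers are assigned by Kesselheim's theorem [7].

Sections II and III give the notation, the model and the topology. Section IV schedules the topology, and Section V bounds the speed of all averaging protocols. Section VI derives the convergence results, and Section VII concludes.

## II. Definitions and Notation

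#### 1) Asymptotic Notation

We write $A\lesssim B$ or $A=O(B)$ if $A\le CB$ with $C$ depending only on $d,\alpha,\beta$. We write $A\asymp B$ if also $B\lesssim A$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm. The maximum norm on $\mathbb R^d$ is $|\cdot|$. Distances between sets, diameters and closed balls $B(u,r)$ refer to the maximum norm.

#### 2) Doubling Measures

The nodes form a set $V\subset\mathbb R^d$ of $n\ge2$ points.

**Fact 1** ([16], [17]). *There are positive weights $\mu(u)$, $u\in V$, such that $\mu_u(r)\triangleq\mu(V\cap B(u,r))$ satisfies $\mu_u(2r)\lesssim\mu_u(r)$ for all $u\in V$ and $r>0$.*

We fix such weights. They can be computed in near-linear expected time [17].

#### 3) Random Cubes

Rescale and translate so that $V\subset[0,1/2)^d$. Draw a shift $\sigma$ uniformly from $[0,1/2)^d$, and call $[0,1)^d-\sigma$ the *root*. Subdivide it dyadically, down to a fixed side length that is at most half the smallest distance between nodes.

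From now on, a *cube* is one of these half-open cubes that contains a node. The cubes form a tree, whose leaves we identify with the nodes. A cube $Q$ has side $s_Q$, and $3Q$ is the concentric half-open cube of side $3s_Q$. It contains $B(v,s_Q)$ for each $v\in Q$, so
$$\mu(3Q)\asymp\mu_u(s_Q)\qquad(u\in V\cap3Q).\tag{1}$$
Let $\nu_Q$ be $\mu$ restricted to $3Q$ and normalized to a probability distribution. For a leaf, it is the point mass at its node.

**Definition 2** (Spread cubes, live scales and walls).

- A cube $Q$ is *spread* if $V\cap3Q$ has diameter greater than $s_Q/2$. It is *active* if it is spread, is a leaf, or has at least two children.
- A power of two $s$ is *live* at a node $u$ if $s/4<|u-v|\le4s$ for some node $v$.
- For $j\ge0$, $\mathcal W_j(P)$ is the set of cubes of side $2^{-j}s_P$ whose closure meets the boundary $\partial P$. Their union $\mathcal W(P)$ is the *wall* of $P$.

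Note that $P\in\mathcal W(P)$. A cube $Q\notin\mathcal W(P)$ with $s_Q\le s_P$ is at distance at least $s_Q$ from $\partial P$. If $Q$ is spread and $u\in V\cap3Q$, then $s_Q$ is live at $u$.

To measure interference, put
$$D(Q,u)\triangleq s_Q+\operatorname{dist}(u,Q),\qquad \iota(Q,u)\triangleq\big(s_Q/D(Q,u)\big)^\alpha .$$
There are $O((r/s)^d)$ cubes of side $s$ with $D(Q,u)\le r$. Summing geometric series gives the following.

**Fact 3.** *For fixed $\gamma>d$, all $u$ and all $r>0$,*
$$\sum_{Q:\,D(Q,u)<2r}(s_Q/r)^\gamma\lesssim1,\qquad \sum_{Q:\,s_Q\le4r,\ D(Q,u)\ge r}\iota(Q,u)\lesssim1.\tag{2}$$

**Proposition 4.** *For fixed $\theta>0$, all $u\in V$ and all $r>0$,*
$$\sum_{s\le r,\ s\text{ live at }u}\mu_u(s)^\theta\lesssim\mu_u(r)^\theta,\qquad \sum_{\substack{R\text{ active}\\ u\in3R,\ s_R\ge r}}\mu_u(s_R)^{-\theta}\lesssim\mu_u(r)^{-\theta}.\tag{3}$$

*Proof.* For $x>0$, let $\Sigma$ be the set of powers of two with $x\le\mu_u(s)<2x$. These are consecutive. It suffices to show that $\Sigma$ contributes $O(1)$ terms to each sum.

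If $s\in\Sigma$ is live, the annulus $s/8<|\cdot-u|\le5s$ contains a ball of radius $s/8$ about a node. Its measure is therefore $\gtrsim x$. These annuli have bounded overlap and lie in a ball of measure $\lesssim x$. So $\Sigma$ has $O(1)$ live scales, each with at most $3^d$ cubes $R$ satisfying $u\in3R$. This accounts for all spread cubes. Only one leaf has $u\in3R$.

The remaining sides of non-leaf cubes in $\Sigma$ form $O(1)$ runs of consecutive non-live scales. In a run from $s_0$ to $s_1$, every node within $4s_1$ of $u$ lies in $B(u,s_0/4)$. This ball meets at most $2^d$ cubes of side $s_0/2$. Hence fewer than $2^d$ of the relevant cubes in the run have two or more children. ∎

## III. Problem Formulation

### A. Communication Model

In each slot, some nodes transmit with arbitrary positive powers $p_u$. A silent node $v$ *hears* a transmitter $u$ if
$$p_u\|u-v\|^{-\alpha}\ \ge\ \beta\sum_{y\ne u}p_y\|y-v\|^{-\alpha},\tag{4}$$
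where the sum is over the other transmitters. This is the model of [1], with power control added. A set of links $(u,v)$ with distinct senders is *feasible* if every receiver can hear its sender in a single slot.

**Theorem 5** ([7, Thm. 3]). *Let $(u_i,v_i)$ be disjoint links with Euclidean lengths $\ell_1\le\ell_2\le\cdots$. They are feasible if, for every $j$,*
$$\sum_{i<j}\left(\frac{\ell_i^\alpha}{\|u_i-v_j\|^\alpha}+\frac{\ell_i^\alpha}{\|u_j-v_i\|^\alpha}\right)\le\frac1{2\cdot3^\alpha(4\beta+2)}.$$

### B. Quantifying the Speed of Convergence

**Definition 6** (Averaging protocol). A *round* consists of one or more slots followed by an update $z\mapsto Wz$. The matrix $W$ is symmetric, stochastic and positive semidefinite. For $u\ne v$, we allow $W_{uv}>0$ only if $u$ and $v$ heard each other during the round. An *averaging protocol* is a finite sequence of rounds. Its *length* is its total number of slots, and we identify it with the product $\Pi$ of its matrices.

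Reversing the rounds shows that $\Pi^{\mathsf T}$ is a protocol of the same length. Also $\|\Pi\|\le1$. Protocols preserve constants and means, so we work with the *error vector* $x\perp\mathbf1$, obtained by subtracting the mean from the measurements.

**Definition 7** (Optimal error and time). Let $\operatorname{opt}(x,T)$ be the minimum of $\|\Pi x\|$ over averaging protocols of length at most $T$. Let $T_{\rm opt}(V)$ be the least $T$ such that $\operatorname{opt}(x,T)\le\|x\|/2$ for all $x\perp\mathbf1$.

The minimizing protocol may depend on $x$. The benchmark therefore covers every realization of a randomized or state-dependent choice of links and weights. Letting the nodes broadcast in turn gives $T_{\rm opt}(V)\le n$.

### C. Network Model

Our topology is specified by *requests*. A request has a spread *top* cube $Q$, an active *bottom* cube $R\subseteq Q$, and a *rate* $\omega\le1$. It asks for a link between independent random nodes $u\sim\nu_R$ and $v\sim\nu_Q$. There are two types.

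#### 1) Scale Requests

Every spread cube $Q$ makes a request with $R=Q$ and rate $1$. For any shift, the total rate at which a pair $u\ne v$ is requested is
$$2\sum_{Q\text{ spread}:\ u,v\in3Q}\frac{\mu(u)\mu(v)}{\mu(3Q)^2}\ \asymp\ \frac{\mu(u)\mu(v)}{\mu_u(|u-v|)^2}.\tag{5}$$
The upper bound follows from (1) and (3). The lower bound comes from the cube containing $u$ with side in $[\,|u-v|,2|u-v|\,)$.

#### 2) Cluster Requests

These depend on a parameter $m\ge1$, which will be comparable to the running time. They provide shortcuts within groups of $O(m)$ nodes, however many scales a group occupies.

Give each leaf a *load* of $1/m$, and proceed up the tree. The load of a cube is the sum of the loads of its children. If this sum is at least $2$, declare the cube an *anchor* and reset its load to $1$. The root is always an anchor.

An *item* $c$ is either a leaf, with weight $\omega_c=1/m$, or a non-root anchor, with weight $\omega_c=1$. Let $a(c)$ be the smallest anchor strictly containing $c$. The construction has the following properties.

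- The items with $a(c)=a$ have total weight at most $2^{d+1}$. The total is at least $2$ unless $a$ is the root.
- A non-anchor cube has load below $2$, so it contains at most one maximal anchor.
- Every item is active.

Let $P_c$ be the child of $a(c)$ containing $c$. If $c$ is a leaf and $P_c$ contains an anchor, let $b_c$ be the maximal one. It is disjoint from $c$, and $a(b_c)=a(c)$.

Let $H_c$ be the smallest cube containing $c$ that lies in $\mathcal W(P_c)$ or, when $b_c$ exists, in $\mathcal W(b_c)$. Thus $c\subseteq H_c\subseteq P_c$. Finally, let $Q_c$ be the largest spread cube with $c\subsetneq Q_c\subseteq H_c$.

The item $c$ makes a request with bottom $c$, top $Q_c$ and rate $\omega_c$. If there is no such $Q_c$, it makes no request.

#### 3) The Weighted Graphs

For $f\in\mathbb R^V$, define
$$\mathcal E_m(f)\triangleq\mathbb E\sum_{\text{requests}}\omega\,\big(f(u)-f(v)\big)^2=\langle f,L_mf\rangle,$$
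where the expectation is over the shift and the endpoints. The matrix $L_m$ is the Laplacian of a weighted graph on $V$. We write $\mathcal E_{\rm sc}$ and $L_{\rm sc}$ for the contribution of the scale requests alone.

## IV. Interference-Limited Topology Formation

We show that all requests can be served at a constant fraction of their rates. The first step explains why cluster requests stop at a wall.

**Proposition 8.** *Suppose the item $c$ makes a request, and let $u\in V\cap3c$. Then $\sum\omega_{c'}\,\iota(Q_{c'},u)\lesssim1$, where the sum is over cluster requests with $s_{Q_{c'}}\le s_{Q_c}$ and $D(Q_{c'},u)>s_c$.*

*Proof.* Write $s=s_{Q_c}$. The cluster requests with a given top have total rate at most its load, which is below $2$. We may therefore apply the second bound in (2). Items with $a(c')=a(c)$ contribute $O(1)$, because their total weight is bounded. Every other item falls into one of two cases.

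Suppose $c'$ lies strictly inside the maximal anchor $b$ contained in $P_c$. Then $Q_{c'}\subseteq b$. If $c=b$, apply (2) with $r=s_c$. Otherwise $c$ is the leaf $u$, and $b=b_c$. Put $r=\min(s_b,s/2)$. The cube of side $r$ containing $u$ is smaller than $H_c$, so it is not in $\mathcal W(b)$. Hence $D(Q_{c'},u)\ge r$, while $s_{Q_{c'}}\le2r$, and (2) applies.

Suppose instead that $c'\not\subseteq P_c$. Then $Q_{c'}$ is disjoint from $P_c$. The child of $Q_c$ containing $c$ is not in $\mathcal W(P_c)$, so
$$D(Q_{c'},u)\ge\max(s_c,\ s/2-s_c)\ge s/4.$$
Apply (2) with $r=s/4$. ∎

For a matching $S$, let $L_S$ denote its Laplacian.

**Proposition 9.** *For every $m\ge1$ there is a random matching $S$ whose pairs can all exchange values in two slots, and in which each pair appears with probability comparable to its weight in $L_m$. In particular, $\mathbb E L_S\succeq L_m/C$. The same holds for $L_{\rm sc}$.*

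*Proof.* Draw the shift and choose one type of request by a fair coin. For $L_{\rm sc}$, always choose scale requests. Order the requests by non-increasing side of their tops.

Let $\tau$ and $\kappa$ be small constants, chosen in this order. *Issue* each request independently with probability $\kappa\omega$, and draw its endpoints. An endpoint $u$ drawn from $\nu_R$ *blocks* a cube $Q$ if, with $D=D(Q,u)$,
$$D\le s_R\qquad\text{and}\qquad\iota(Q,u)^2\ge\mu_u(D)/\mu_u(s_R).$$
Discard an issued request in either of the following events.

(a) Its top is blocked by an endpoint of an earlier issued request.

(b) For one of its endpoints $u$, we have $\sum\iota(Q,u)>\tau$, summed over the later issued requests whose tops $Q$ are not blocked by $u$.

Let $S$ consist of the endpoint pairs of the remaining requests, omitting those whose endpoints coincide.

*Feasibility.* Number the links of $S$ in the above order, and let $Q_i$ be the top of link $i$, with side $s_i$. Link $i$ lies in $3Q_i$, so its length is $O(s_i)$. For each endpoint $u$ of link $j$, rules (a) and (b) give
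$$\sum_{i>j}\iota(Q_i,u)\le\tau.\tag{6}$$
For small $\tau$, the endpoints of a link $i>j$ are thus at distance at least $D(Q_i,u)/2\ge\tau^{-1/\alpha}s_i/2$ from $u$. In particular, $S$ is a matching.

Orient $S$ arbitrarily, and consider the sum in Theorem 5 for link $j$. By (6), links $i>j$ contribute $O(\tau)$. A link $i<j$ enters that sum only if it is no longer than link $j$, so its length is $O(s_j)$. Endpoints of distinct links with indices at most $j$ are $\tau^{-1/\alpha}s_j/2$ apart. Since $\alpha>d$, packing shows that these links also contribute $O(\tau)$. For small $\tau$, both the orientation and its reverse are feasible.

It remains to condition on a request being issued with given endpoints, and to show that it is discarded with probability at most $1/2$.

*Probability of (a).* Let $Q$ be its top. Endpoints are drawn only from $\nu_R$ with $R$ active, and each $R$ is used at total rate at most $3$. Write $D_u=D(Q,u)$. By (1) and (3), the probability is at most a constant times
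$$\kappa\sum_u\ \sum_{\substack{R\text{ active}\\u\in3R,\ s_R\ge D_u}}\frac{\mu(u)}{\mu_u(s_R)}\,\iota(Q,u)\left(\frac{\mu_u(s_R)}{\mu_u(D_u)}\right)^{1/2}\lesssim\ \kappa\sum_u\frac{\mu(u)}{\mu_u(D_u)}\,\iota(Q,u).$$
The nodes with $2^ks_Q\le D_u<2^{k+1}s_Q$ have total measure $\lesssim\mu_u(D_u)$ for each such $u$. They contribute $O(2^{-k\alpha})$ to the last sum. So (a) has probability $O(\kappa)$.

*Probability of (b).* Let $u$ be an endpoint, drawn from $\nu_R$. We bound the expectation of its sum in (b).

Tops with $D(Q,u)>s_R$ contribute $O(\kappa)$. This follows from (2) if $R$ is the top of our request, and from Proposition 8 otherwise.

For an unblocked top with $D=D(Q,u)\le s_R$, put $\theta=(\alpha-d)/(4\alpha)$. Then
$$\iota(Q,u)\le(s_Q/D)^{(\alpha+d)/2}\big(\mu_u(D)/\mu_u(s_R)\big)^\theta .$$
Group these tops by the power of two $s$ with $s\le D<2s$. This $s$ is live at $u$. Indeed, if $s_Q\le s/2$, any node of $Q$ is a witness. If $s_Q=s$, one of two nodes of $3Q$ more than $s/2$ apart is a witness. By the first bounds in (2) and (3), these tops contribute at most a constant times
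$$\kappa\sum_{s\le s_R,\ s\text{ live at }u}\big(\mu_u(s)/\mu_u(s_R)\big)^\theta\lesssim\kappa .$$
By Markov's inequality, (b) has probability $O(\kappa/\tau)$. A small $\kappa$ completes the proof. ∎

**Definition 10** (The algorithm). For $m\ge1$ and $0<h\le1/2$, a round of $\mathrm{Gossip}(m,h)$ draws a fresh matching $S$ from Proposition 9 and applies $W=I-hL_S$.

Each round takes two slots and satisfies Definition 6.

## V. Limits on the Speed of All Averaging Protocols

### A. The Effect of a Feasible Slot

Define
$$\mathcal V(g)\triangleq\max_{S\text{ feasible}}\ \sum_{(u,v)\in S}\big(g(u)-g(v)\big)^2 .$$

**Proposition 11.** *Every averaging protocol of length $T$ satisfies $\|\Pi g-g\|^2\le T\,\mathcal V(g)$.*

*Proof.* For $\lambda\in[0,1]$, convexity gives $(\lambda a-b)^2\le(a-b)^2+(1-\lambda)b^2$. Applying this in an eigenbasis of $W$, we get, for every $y$,
$$\|Wy-g\|^2\le\|y-g\|^2+\langle g,(I-W)g\rangle.$$
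The last term equals $\frac12\sum_{u,v}W_{uv}(g(u)-g(v))^2$. For each $u$, select a node $v$ that heard $u$ during the round and maximizes $|g(u)-g(v)|$. Assign this link to a slot in which it was heard. The links assigned to one slot are feasible. Since $W$ is stochastic, a round of $k$ slots adds at most $k\mathcal V(g)$. Start from $y=g$ and sum over the rounds. ∎

Our only geometric use of (4) in the converse is the following standard sparsity property (cf. [7, Thm. 1]).

**Proposition 12.** *There is a constant $K$ such that, for every cube $Q$, a feasible set has at most $K$ links of length at least $s_Q/2$ with an endpoint in $Q$.*

*Proof.* Cover $Q$ by $O(1)$ sets of Euclidean diameter at most $s_Q/2$. If $k$ of the links have their senders in one set, take the link of least transmitted power. If $k$ have their receivers in one set, take the link of least received power. In either case, each of the other $k-1$ senders delivers at least $2^{-\alpha}$ times the desired signal at the chosen receiver. So (4) gives $k\le1+2^\alpha/\beta$. ∎

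One cannot simply bound $\mathcal V$ by the energy of the topology. On the nodes $1,\dots,n$ of a line, with $\mu$ the counting measure, $f(u)=\log u$ has $\mathcal E_{\rm sc}(f)\asymp\log n$. Yet one link gives $\mathcal V(f)\ge\log^2n$. We will modify $f$ before applying Proposition 11.

### B. Oscillation on the Walls

Fix $f\in\mathbb R^V$, and let $F(Q)$ be its mean under $\nu_Q$. Join cubes $P$ and $Q$ by an *edge* if $s_Q=s_P/2$ and their closures meet. Let $\delta(P)$ be the maximum of $|F(P)-F(Q)|$ over these smaller neighbors $Q$, with $\delta=0$ at leaves.

Call a function $G$ on cubes *tame* if $|G(P)-G(Q)|\le\delta(P)$ on every such edge. In particular, $F$ is tame. With $\hat P$ denoting the parent of $P$, put
$$e(P)\triangleq2\delta(\hat P)+\sum_{j\ge0}\ \max_{Q\in\mathcal W_j(P)}\delta(Q).$$
Empty maxima, and the first term at the root, are zero.

**Proposition 13.** *Every tame $G$ satisfies $|G(Q)-G(P)|\le e(P)$ for all $Q\in\mathcal W(P)$. The function $\delta$ vanishes on cubes that are not spread, and $\mathbb E\sum_Pe(P)^2\lesssim\mathcal E_{\rm sc}(f)$.*

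*Proof.* For $j\ge1$, the parent of a cube in $\mathcal W_j(P)$ lies in $\mathcal W_{j-1}(P)$. For non-root $P$, every cube of $\mathcal W_0(P)$ is a neighbor of $\hat P$. For the root, $\mathcal W_0(P)=\{P\}$. This proves the first claim.

A smaller neighbor $Q$ of $P$ has $3Q\subseteq3P$. If $P$ is not spread, then $V\cap3Q=V\cap3P$, so $\delta(P)=0$. In general $\nu_Q\lesssim\nu_P$ by (1), and hence $\delta(P)^2\lesssim\operatorname{Var}_{\nu_P}f$. Therefore $\mathbb E\sum_P\delta(P)^2\lesssim\mathcal E_{\rm sc}(f)$.

By the Cauchy–Schwarz inequality,
$$e(P)^2\lesssim\delta(\hat P)^2+\sum_j(j+1)^2\sum_{Q\in\mathcal W_j(P)}\delta(Q)^2 .$$
Fix a side $s$ and condition on $\sigma$ modulo $s$. This determines the cubes $Q$ of side $s$ and their values $\delta(Q)$. Such a cube lies in $\mathcal W_j(P)$ for at most $3^d$ cubes $P$, and for none unless it touches the boundary of its own $j$th ancestor. That event has conditional probability at most $4d\,2^{-j}$. Since $\sum_j(j+1)^22^{-j}<\infty$, the last claim follows. ∎

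### C. Construction of a Slowly Moving Vector

**Proposition 14.** *For every $f\in\mathbb R^V$ and $m\ge1$, there is $g\in\mathbb R^V$ with*
$$\|f-g\|^2\lesssim m\,\mathcal E_m(f),\qquad\mathcal V(g)\lesssim\mathcal E_m(f)+\|f\|^2/m .$$

*Proof.* Write $\mathcal E=\mathcal E_m(f)$.

*Step 1: Choice of the shift.* Put
$$\mathcal A=\sum_c\omega_c\big(F(c)-F(H_c)\big)^2,\qquad\mathcal B=\sum_c\omega_c\big(F(c)-F(a(c))\big)^2 .$$
Since $\delta$ vanishes on cubes that are not spread, $F(H_c)=F(Q_c)$ if $c$ makes a request, and $F(H_c)=F(c)$ otherwise. Jensen's inequality gives $\mathbb E\mathcal A\le\mathcal E$. By Proposition 13, we can fix a shift for which
$$\mathcal A+\sum_Pe(P)^2\lesssim\mathcal E.\tag{7}$$

If $H_c\in\mathcal W(P_c)$, then $|F(H_c)-F(a(c))|\le2e(P_c)$. This case includes all anchor items. Otherwise $H_c\in\mathcal W(b_c)$, and
$$|F(H_c)-F(a(c))|\le e(b_c)+|F(b_c)-F(a(b_c))|.$$
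The items with a given $P_c$, or a given $b_c$, have total weight below $2$. It follows that $\mathcal B\lesssim\mathcal E$.

*Step 2: Values at the anchors.* For a non-root anchor $a$,
$$2F(a)^2\le\sum_{c:\,a(c)=a}\omega_cF(a)^2\le\sum_{c:\,a(c)=a}\omega_c\Big(\tfrac32F(c)^2+3\big(F(c)-F(a)\big)^2\Big).$$
Sum over non-root anchors, and move the terms $\frac32F(c)^2$ for anchors $c$ to the left. The sum of $F(a)^2$ over non-root anchors is then at most $3\|f\|^2/m+6\mathcal B$.

If a non-root anchor exists, one such anchor $b$ has $a(b)$ equal to the root, and $F(a(b))^2\le2F(b)^2+2\mathcal B$. Thus, unless the root is the only anchor,
$$\sum_{a\text{ anchor}}F(a)^2\lesssim\mathcal E+\|f\|^2/m.\tag{8}$$

*Step 3: A maximum principle.* Among tame functions that agree with $F$ on the anchors, let $G$ minimize the sum of $(G(P)-G(Q))^2$ over all edges. The constraint set is nonempty, compact and convex. The objective is strictly convex on it, because the graph is connected and the value at the root is fixed. So $G$ exists and is unique. Let $g$ be its restriction to the leaves.

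We claim the following.

> **(M)** Let $P_1,\dots,P_k\subsetneq P$, with $k\ge0$. Suppose every anchor strictly inside $P$ is contained in some $P_i$. Let $J$ be the smallest interval containing $G(P)\pm e(P)$ and all $G(P_i)\pm e(P_i)$. Then $G(Q)\in J$ for every $Q\subseteq P$ that is contained in no $P_i$.

Proposition 13 gives $G\in J$ on the walls of $P$ and of the $P_i$. Let $U$ be the set of cubes in the claim that are not in $\mathcal W(P)$. It contains no anchor.

A neighbor $R$ of a cube $Q\in U$ is contained in $P$. If $R\subseteq P_i$, then either $Q\supsetneq P_i$ and $R=P_i$, or $Q$ is disjoint from $P_i$ and $R$ touches $\partial P_i$. Hence every neighbor of $U$ outside $U$ lies in one of these walls.

Projecting the values on $U$ onto $J$ therefore increases no edge difference. The result is again a minimizer, so it equals $G$. This proves (M).

*Step 4: The distance from $f$.* The *region* of an anchor $a$ consists of the cubes contained in $a$ but in no smaller anchor. By (M), we have $|G-F(a)|\le\eta_a$ on this region, where
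$$\eta_a=e(a)+\sum_{b\text{ anchor}:\ a(b)=a}\big(|F(b)-F(a)|+e(b)\big).$$
The sum has $O(1)$ terms, so $\sum_a\eta_a^2\lesssim\mathcal E$. A region has at most $2^{d+1}m$ leaves. Consequently,
$$\|f-g\|^2\lesssim m\mathcal B+m\sum_a\eta_a^2\lesssim m\mathcal E .$$

*Step 5: The effect of a slot.* Let $S$ be feasible. For $(u,v)\in S$, take the cubes $Q\ni u$ and $Q'\ni v$ with side in $[\,|u-v|,2|u-v|\,)$. They coincide or touch, so
$$|g(u)-g(v)|\le|g(u)-G(Q)|+e(Q)+|g(v)-G(Q')|.$$
Call the tree path from $Q$ down to $u$ a *leg* $(Q,u)$, and likewise for $(Q',v)$. By Proposition 12, each cube lies on at most $2K$ legs. In view of (7), it remains to bound the sum of $(g(u)-G(Q))^2$ over all legs.

If $Q$ has no anchor strictly inside it, (M) gives $|g(u)-G(Q)|\le e(Q)$. These legs contribute $O(\mathcal E)$.

If any other legs exist, then (8) applies. Put $Z_a=|F(a)|+\eta_a$. Then $|G|\le Z_a$ on the region of $a$, and
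$$\sum_aZ_a^2\lesssim\mathcal E+\|f\|^2/m.\tag{9}$$

Consider next the remaining legs that pass through an anchor. If either end of such a leg is in the region of $a$, the leg passes through $a$ or through an anchor $b$ with $a(b)=a$. So each region contains $O(1)$ of their ends. Since $(g(u)-G(Q))^2\le2g(u)^2+2G(Q)^2$, these legs contribute $O(\sum_aZ_a^2)$.

For every leg still left, $Q$ is not an anchor, it contains a unique maximal anchor $b$, and $u\notin b$. Fix $b$ and put $a=a(b)$. The corresponding cubes $Q$ are nested, and both ends of each leg lie in the region of $a$.

For $\xi\in\mathbb R$, consider those of these legs for which
$$G(Q)+e(Q)<\xi<g(u),$$
and let $Q_0$ be the smallest of their upper ends. If such a leg $(Q,u)$ had $u\notin Q_0$, then (M), with $P=Q$ and $P_1=Q_0$, would give $g(u)<\xi$. Hence all of them pass through $Q_0$, and there are at most $2K$.

Integrating over $\xi\in[-Z_a,Z_a]$ gives
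$$\sum\big(g(u)-G(Q)-e(Q)\big)_+\le4KZ_a ,$$
where the sum is over the legs belonging to $b$. The sum of the squares of these terms is therefore $O(Z_a^2)$. The same argument applies with the signs of $g$ and $G$ reversed. Each $a$ corresponds to $O(1)$ anchors $b$, so (7) and (9) complete the proof. ∎

**Theorem 15.** *Let $\Pi$ be an averaging protocol of length at most $T$, and let $m\ge T\ge1$. For every $f\in\mathbb R^V$,*
$$\|f-\Pi f\|^2\lesssim m\,\mathcal E_m(f)+\frac Tm\|f\|^2.\tag{10}$$

*Proof.* Take $g$ from Proposition 14. Then $\|f-\Pi f\|\le2\|f-g\|+\|g-\Pi g\|$, and Proposition 11 bounds the last term. ∎

## VI. Rate of Convergence

### A. Optimality for Every Initial Vector

Let $x(t)$ denote the error vector after $t$ slots.

**Theorem 16.** *In the model of Section III, for every placement $V$ and $\epsilon\in(0,1)$ there is a randomized pairwise averaging algorithm, depending only on $V$, $\epsilon$ and the model parameters, with the following property. For every initial error $x$, every $T\ge1$ and every $t\ge C\epsilon^{-12}T$,*
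$$\big(\mathbb E\|x(t)\|^2\big)^{1/2}\le\operatorname{opt}(x,T)+\epsilon\|x\|.\tag{11}$$
*If the algorithm may also depend on $T$, then $t\ge C\epsilon^{-6}T$ suffices.*

*Proof.* Let $h$ be a small constant multiple of $\epsilon^2$. A *stage with horizon $T$* consists of $N=\lceil T/h^3\rceil$ rounds of $\mathrm{Gossip}(m,h)$, with $m=T/h$.

Put $L=\mathbb EL_S$ and $M=(I-hL)^N$. Since $0\preceq hL\preceq I$, we have $\|MLM\|\le1/(hN)$. For a unit vector $y$, Proposition 9 then gives
$$m\,\mathcal E_m(My)\lesssim\frac m{hN}\le h .$$
Apply (10) to $f=My$ and $\Pi^{\mathsf T}$. For every protocol $\Pi$ of length at most $T$,
$$\|M(I-\Pi)\|=\|(I-\Pi^{\mathsf T})M\|\lesssim\sqrt h.\tag{12}$$

Let $x_0,\dots,x_N$ be the states during the stage, and $S_k$ the matchings. Then
$$x_{k+1}=(I-hL)x_k-h(L_{S_k}-L)x_k,$$
and the last terms are martingale differences. Since $L_S^2=2L_S$ for a matching,
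$$\|x_k\|^2-\|x_{k+1}\|^2=h(1-h)\|L_{S_k}x_k\|^2 .$$
It follows that
$$\mathbb E\|x_N-Mx_0\|^2\le h^2\sum_k\mathbb E\|L_{S_k}x_k\|^2\le2h\|x_0\|^2.\tag{13}$$

Suppose $x_0=\Pi'x$, where $\Pi'$ also has length at most $T$. Using (12) for both $\Pi$ and $\Pi'$ gives
$$\|Mx_0\|\le\|\Pi x\|+O(\sqrt h)\|x\|.$$
Together with (13), this proves (11) at the end of the stage. Later rounds cannot increase the error. Taking $\Pi'=I$ proves the claim for known $T$.

For unknown $T$, run stages with horizons $T_k=\Lambda^k$, $k=0,1,\dots$, where $\Lambda=5/h^3$. Stage $k$ takes at most $4T_k/h^3$ slots. By induction, the stages before it take at most $T_k$ slots in total.

Choose the first $k$ with $T_k\ge T$, condition on the earlier stages, and let $\Pi'$ be their product. Then (11) holds by slot $T_{k+1}\le\Lambda^2T\lesssim\epsilon^{-12}T$. ∎

### B. The Optimal Time for Worst-Case Measurements

Let $\lambda_2(L)$ be the second-smallest eigenvalue of a Laplacian $L$. Let $\lambda^*$ be the maximum of $\lambda_2(L_m)$ over $m\in\{1,2,4,\dots\}$ with $m\le n$, attained at $m^*$.

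**Theorem 17.** *In the model of Section III, every placement satisfies $T_{\rm opt}(V)\asymp1/\lambda^*$. Moreover, $k$ rounds of $\mathrm{Gossip}(m^*,1/2)$ give*
$$\mathbb E\|x(2k)\|^2\le\exp\!\Big(-\frac{k}{C\,T_{\rm opt}(V)}\Big)\|x\|^2 .$$

*Proof.* Put $T=T_{\rm opt}(V)$. For $m\ge T$, let $f\perp\mathbf1$ be a unit eigenvector for $\lambda_2(L_m)$. Some protocol of length at most $T$ has $\|\Pi f\|\le1/2$. By (10),
$$1/4\le C\big(m\lambda_2(L_m)+T/m\big).$$
Taking for $m$ a power of two in $[8CT,16CT)$ gives $\lambda_2(L_m)\gtrsim1/T$. For $m>n/2$, the root is the only anchor, and $L_m$ decreases with $m$. So powers of two beyond $n$ give no larger gap, and $\lambda^*\gtrsim1/T$.

Conversely, a round with $h=1/2$ decreases $\|x\|^2$ by $\frac12\langle x,L_Sx\rangle$. By Proposition 9, it multiplies the expected squared error by at most $1-\lambda^*/C$. In particular $\lambda^*\lesssim1$. For each $x$, some realization thus halves the error in $O(1/\lambda^*)$ slots. Both claims follow. ∎

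To compare with [1], let $G$ be any connected topology that can be formed in $T^*(G,\beta)$ slots. Let $W$ be any symmetric stochastic matrix supported on it, with spectral gap $\operatorname{gap}(W)>0$. Iterating $(I+W)/2$ shows that
$$T_{\rm opt}(V)\lesssim T^*(G,\beta)/\operatorname{gap}(W).$$
Up to the logarithmic accuracy factor, the right side is the quantity that governs the slot mixing time of [1]. Our algorithm matches it within a constant factor for all $G$ and $W$ simultaneously.

### C. Choice of Communication Range

Let $N_{uv}$ be the number of nodes in $B(u,|u-v|)$. Call a placement *doubling* if $|V\cap B(u,2r)|\le C_0|V\cap B(u,r)|$ for all $u\in V$ and $r>0$. We then take $\mu$ to be the counting measure and allow constants to depend on $C_0$.

**Corollary 18.** *On a doubling placement, consider the time-invariant algorithm that uses only scale requests. It links $u$ and $v$ with probability $\asymp N_{uv}^{-2}$ in each round. With $h$ a small multiple of $\epsilon^2$, it satisfies (11) for all $x$, all $T\ge1$ and all $t\ge C\epsilon^{-6}T$. With $h=1/2$, it has the rate in Theorem 17, and $T_{\rm opt}(V)\asymp1/\lambda_2(L_{\rm sc})$.*

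*Proof.* The link probabilities follow from (5) and Proposition 9. We show that $\mathcal A\lesssim\sum_Q\delta(Q)^2$ for every $m$ and every shift. Then (7), Proposition 14 and Theorem 15 hold with $\mathcal E_{\rm sc}$ in place of $\mathcal E_m$. The two preceding proofs then apply to an algorithm that does not depend on $m$.

Let $\Gamma_c$ be the set of spread cubes $Q$ with $c\subsetneq Q\subseteq H_c$. We have
$$|F(c)-F(H_c)|\le\sum_{Q\in\Gamma_c}\delta(Q).$$
Let $b$ be the maximal anchor contained in $P_c$, if there is one. Fewer than $2m$ nodes of $P_c$ lie outside $b$.

Take $Q\in\Gamma_c$ with $s_Q\le s_{H_c}/4$ and, if $b$ exists, $s_Q\notin\{s_b,2s_b\}$. This excludes at most four cubes. Choose two nodes of $3Q$ more than $s_Q/2$ apart, and consider the balls of radius $s_Q/8$ about them.

The parent of $Q$ is not in $\mathcal W(P_c)$, so both balls lie in $P_c$. If $s_b\le s_Q/4$, at least one of them misses $b$. If $s_b\ge2s_Q$, then $b=b_c$ and the parent of $Q$ is not in $\mathcal W(b)$, so both miss $b$. In every case, including when $b$ does not exist, one ball holds fewer than $2m$ nodes. Doubling gives $\mu(3Q)\lesssim m$.

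Put $\phi(Q)=\min(1,\mu(3Q)/m)$. The first bound in (3) now gives $\sum_{Q\in\Gamma_c}\phi(Q)\lesssim1$. By the Cauchy–Schwarz inequality,
$$\big(F(c)-F(H_c)\big)^2\lesssim\sum_{Q\in\Gamma_c}\delta(Q)^2/\phi(Q).$$
The items with $Q\in\Gamma_c$ have total weight at most the load of $Q$, which is at most $2\phi(Q)$. Summing over $c$ proves the claim. ∎

**Corollary 19.** *On the lattice $V=\{1,\dots,k\}^d$, with $k\ge2$ a power of two,*
$$\frac1{T_{\rm opt}(V)}\asymp\frac1{k^2}\sum_{r=1,2,4,\dots,k}r^{2-d}.$$
*Thus $T_{\rm opt}(V)$ has order $n$ for $d=1$, $n/\log n$ for $d=2$, and $n^{2/d}$ for $d\ge3$.*

*Proof.* The weights of $L_{\rm sc}$ are $\asymp|u-v|^{-2d}$. Testing with a coordinate function bounds $\lambda_2(L_{\rm sc})$ from above by a constant times the right side.

For the lower bound, divide the lattice into blocks of side $r$. The grid of blocks has spectral gap $\gtrsim(r/k)^2$. Splitting the variance into its parts within and between blocks gives, for $f\perp\mathbf1$,
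$$k^{-2}r^{2-d}\|f\|^2\lesssim r^{-2d}\sum_{|u-v|<2r}\big(f(u)-f(v)\big)^2 .$$
The sum of the right sides over dyadic $r$ is $O(\mathcal E_{\rm sc}(f))$. Apply Corollary 18. ∎

Each range contributes the factor $r^{2-d}$ found in [1], and power control lets these contributions add. The same three regimes occur in the Poincaré profiles of hyperbolic spaces [18].

### D. The Role of the Assumptions

#### 1) Power Control

Theorem 16 fails if all powers must be equal. Place the nodes at $2,4,\dots,2^n$ on a line. If a sender is heard over a link of length $\ell$, every sender to its left is within $3\ell$ of the receiver. So at most $1+3^\alpha/\beta$ nodes are heard per slot.

After $o(n)$ slots, any data-independent algorithm leaves some fixed pair untouched with probability $1-o(1)$. The vector equal to $+1$ and $-1$ on that pair, and zero elsewhere, is then unchanged. An informed scheduler averages it exactly in two slots.

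#### 2) The Additive Error

These two-node vectors have $\operatorname{opt}(x,2)=0$ on every placement, and they span $\mathbf1^\perp$. A data-independent algorithm satisfying (11) with $\epsilon=0$ would therefore average every vector exactly. This requires at least $T_{\rm opt}(V)$ slots, which is unbounded. Some additive error is thus necessary. We do not claim that the exponents $6$ and $12$ are optimal.

#### 3) The Class of Updates

Our lower bounds do not apply to arbitrary methods of computing a mean. For example, aggregation along a tree can take only $O(\log n)$ slots in the plane [19].

## VII. Conclusions

For symmetric memoryless averaging with positive semidefinite updates, under the physical model with power control and $\alpha>d$, we have determined the optimal convergence time of every placement up to a constant factor. An explicit random topology attains it by using links of all lengths at once. Up to any fixed additive relative error, the same construction is optimal for each measurement vector separately. In this sense, even complete knowledge of the data improves the schedule by only a constant factor.

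The construction uses known positions and centrally assigned powers. A distributed implementation, and a corresponding theory for asymmetric updates, remain open.
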